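# The Worst-Case Iteration Exponent of ℓ₂-Neighborhood Path Following for Linearly Constrained Quadratic Optimization with Bounded Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complexity bound of the inexact feasible quantum interior point method (IF-QIPM) of Wu et al. multiplies about $\sqrt n$ iterations by a cost that grows with $\kappa=\bar\omega^2/\epsilon$. Here $\bar\omega$ bounds the primal and dual slack variables and $\epsilon$ is the final barrier parameter. We ask how far the factor $\sqrt n$ can be lowered when $\kappa$ is fixed and $n\to\infty$. Iterations are counted as segments of a piecewise linear trajectory in an $\ell_2$-neighborhood of the central path of fixed radius at most $1/2$. For $1<\kappa<e^{2\pi/3}$, the worst-case count is $\Theta(n^{1/4})$. For all but countably many $\kappa\ge10$, it is $n^{1/q^*(\kappa)+o(1)}$, where $q^*(\kappa)\in(2,4)$ is the critical exponent of a scalar inequality for periodic functions. As $\kappa\to\infty$,
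$$\frac1{q^*(\kappa)}=\frac12-(1+o(1))\frac{\ln^2\kappa}{2\kappa}.$$
The upper bounds hold for every constraint matrix and every positive semidefinite Hessian, and an adaptive inexact feasible method attains them. The lower bounds hold already for linear optimization problems with real data whose Newton systems have condition number at most $\sqrt2\kappa$ along the traversed path.

**Keywords:** Interior Point Method; Quadratic Optimization; Iteration Lower Bound; Quantum Computing

**MSC:** 90C20; 90C51; 90C60

## 1. Introduction

Linearly constrained quadratic optimization (LCQO) asks for the minimum of a convex quadratic function on a polyhedron, and it contains linear optimization (LO). Feasible interior point methods (IPMs) reduce the duality gap of an $n$-variable LCQO problem by a constant factor in $\mathcal O(\sqrt n)$ iterations. Gondzio [1] showed that this remains true when the Newton systems are solved inexactly.

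Wu, Mohammadisiahroudi, Augustino, Yang and Terlaky [2] keep such inexact steps feasible by using the orthogonal subspaces system (OSS), which they solve with quantum algorithms. Their main theorem states $\mathcal O(\sqrt n\log(1/\epsilon))$ iterations, each of cost
$$\tilde{\mathcal O}\Big(n\big(\bar\omega^2/\epsilon+\sigma_{\max}(Q)\big)\kappa_{VAQ}+n^2\Big).$$
Here $\bar\omega$ bounds the variables, $Q$ is the Hessian, and $\kappa_{VAQ}$ is a condition number of the data. The bound is most favorable when $\kappa=\bar\omega^2/\epsilon$ is small, but its iteration count takes no account of $\kappa$.

Without a restriction on $\kappa$, the exponent $1/2$ is optimal for methods that follow the central path closely. Deza, Nematollahi and Terlaky [3] bent the path by repeating constraints of a Klee–Minty cube. Mut and Terlaky [4] proved that a predictor-corrector method can need $n^{1/2-\eta}$ iterations, for any $\eta>0$. Allamigeon et al. [5,6] bound iteration counts from below by counting the segments of a trajectory, as we do. To our knowledge, these lower bounds have not been established with $\kappa$ independent of $n$. In the other direction, Sonnevend, Stoer and Zhao [7] bounded iterations by a curvature integral and found special classes of LO problems with exponents $1/4$ and $3/8$; see also [8].

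We study all LCQO problems with a fixed value of $\kappa$, for trajectories in an $\ell_2$-neighborhood. Every fixed $\kappa$ gives a polynomial saving over $\sqrt n$. For large $\kappa$, the saving in the exponent is asymptotically $\ln^2\kappa/(2\kappa)$, and LO examples show that it is no larger.

Both directions come from treating a complementary pair $(x_i,s_i)$ as a device that converts slow oscillations into fast ones. The starting inequality is familiar from the theory of harmonic generation by rectifiers [9,10]. Our upper bound is a higher integrability estimate in the spirit of Meyers [11]. Our lower bound uses convex duality to build a matching cascade of converters.

Section 2 sets up the problem and the iteration model. Section 3 defines the critical exponent and proves the bounds, which are collected in Theorem 1. Section 4 applies them to the IF-QIPM, and Section 5 discusses their scope. The appendices contain the technical proofs.

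## 2. Preliminary

### 2.1. Notations

Products, quotients and functions of vectors are taken componentwise. The all-one vector is $e$, the Euclidean norm is $\|\cdot\|$, and $X,S$ are the diagonal matrices of $x,s$. For a periodic function $f$, we write $\langle f\rangle$ for its mean and $\Delta_hf(\phi)=f(\phi+h)-f(\phi)$. When the period is $2\pi$, its Fourier coefficients are $\hat f(k)=\langle fe^{-ik\phi}\rangle$. Implied constants may depend on fixed parameters, such as $\kappa$ and $\theta$, but never on $n$.

### 2.2. IPMs for LCQO

Let $A\in\mathbb R^{m\times n}$ have full row rank and let $Q$ be symmetric positive semidefinite. The LCQO problem is
$$\min\ c^Tx+\tfrac12x^TQx\quad\text{s.t.}\quad Ax=b,\ x\ge0 .$$
We assume that
$$\mathcal{PD}^0=\{(x,y,s):Ax=b,\ A^Ty+s-Qx=c,\ x>0,\ s>0\}$$
is nonempty. The central path consists of the points of $\mathcal{PD}^0$ with $x(\mu)s(\mu)=\mu e$, and it is smooth in $\mu>0$. Every direction that preserves the linear equations satisfies
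$$\Delta x^T\Delta s=\Delta x^TQ\Delta x\ge0. \tag{1}$$
This applies to differences of feasible points and to all derivatives of the central path.

**Definition 1.** A problem is *$\kappa$-bounded on $[\epsilon,\mu_0]$* if $\bar\omega^2/\epsilon\le\kappa$, where
$$\bar\omega=\max\{x_i(\mu),s_i(\mu):1\le i\le n,\ \epsilon\le\mu\le\mu_0\}.$$

Throughout, $D=\ln\kappa$. On the central path we put $t=\ln\mu$ and $u=\frac12\ln(x/s)$, so that $x=\sqrt\mu\,e^{u}$ and $s=\sqrt\mu\,e^{-u}$. A $\kappa$-bounded problem has $|u_i|\le D/2$ and $\ln(\mu_0/\epsilon)\le D$.

**Definition 2.** Let $0<\theta\le1/2$. A *$\theta$-trajectory* is a continuous piecewise linear curve in $\mathcal{PD}^0$, together with a continuous parameter $\mu>0$ that runs from $\mu_0$ to $\epsilon$, such that $\|xs-\mu e\|\le\theta\mu$ along the curve.

For a given problem and interval, take the least number of segments of a $\theta$-trajectory. We denote by $\mathcal L_\theta(n,\kappa)$ the supremum of this number over all $n$-variable problems and all intervals on which they are $\kappa$-bounded.

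**Remark 1.** The choice $\mu=x^Ts/n$ gives the usual neighborhood $\mathcal N_2(\theta)$. A method that takes exact Newton steps and keeps its *iterates* in $\mathcal N_2(\theta)$ traces a $\theta$-trajectory. To see this, take a step of length $\tau\le1$ toward a target $\sigma\mu\ge0$, ending at $(x^+,s^+)$. At the fraction $\lambda$ of the step, the complementarity product is
$$\big(1-\lambda\tau-\lambda^2(1-\tau)\big)xs+\lambda(1-\lambda)\tau\sigma\mu e+\lambda^2x^+s^+ .$$
The coefficients are nonnegative, and the products allowed by $\mathcal N_2(\theta)$ form a convex cone containing $e$.

The next standard fact also shows that it matters only up to a factor $1+\mathcal O(\theta)$ whether $\bar\omega$ is measured on the path or, as in [2], on the iterates.

**Lemma 1.** *Let $(x,y,s)\in\mathcal{PD}^0$ and $\|xs-\mu e\|\le\theta\mu$ with $\theta\le1/2$. Then $\xi=x/x(\mu)$ and $\zeta=s/s(\mu)$ satisfy $\|\xi-e\|,\|\zeta-e\|\le3\theta/2$.*

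*Proof.* Put $v=\xi\zeta=xs/\mu$ and $\tau=\|e-\sqrt v\|\le0.6\theta$. By (1), $(\xi-e)^T(\zeta-e)\ge0$, which rearranges to $\|\sqrt\xi-\sqrt\zeta\|\le\tau$. The vector
$$\xi+\zeta-2e=(\sqrt\xi-\sqrt\zeta)^2+2(\sqrt v-e)$$
therefore has norm at most $\tau^2+2\tau\le3\theta/2$. Since $\xi-e$ and $\zeta-e$ have nonnegative inner product, neither is longer than their sum. ∎

### 2.3. Orthogonal Subspaces System

Let the columns of $V$ be a basis of the null space of $A$. The OSS of [2] is
$$M\begin{bmatrix}\lambda\\ \Delta y\end{bmatrix}=r_c,\qquad M=\begin{bmatrix}SV+XQV&-XA^T\end{bmatrix}.$$
An approximate solution with residual $r$ gives the feasible direction $\Delta x=V\lambda$, $\Delta s=Q\Delta x-A^T\Delta y$, for which $s\Delta x+x\Delta s=r_c+r$.

**Remark 2.** Suppose that $Q=0$ and that $V$ and $A^T$ have orthonormal columns, so that $\kappa_{VAQ}=1$. On the central path $\|M\|\le\sqrt2\bar\omega$. For $z=(\lambda,\Delta y)$, the orthogonality of $\Delta x$ and $\Delta s$ gives
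$$\|Mz\|^2=\|s\Delta x\|^2+\|x\Delta s\|^2\ge(\mu/\bar\omega)^2\|z\|^2 .$$
On a $\kappa$-bounded interval, $M$ thus has condition number at most $\sqrt2\kappa$.

## 3. Iteration Complexity with Bounded Variables

We first define the critical exponent. We then prove the upper bounds and construct the hard problems.

### 3.1. The Critical Exponent

For a smooth real $2\pi$-periodic function $u$, define its *power at frequency $k$* by
$$P_u(k)=|\widehat{\cosh u}(k)|^2-|\widehat{\sinh u}(k)|^2 .$$
Parseval's identity gives
$$\big\langle\cosh\big(u(\cdot+t)-u(\cdot+t')\big)\big\rangle=P_u(0)+2\sum_{k\ge1}P_u(k)\cos k(t-t'), \tag{2}$$
$$\big\langle(e^{u})^{(j)}(e^{-u})^{(j)}\big\rangle=2\sum_{k\ge1}k^{2j}P_u(k)\qquad(j\ge1). \tag{3}$$

**Definition 3.** An exponent $q\ge2$ is *admissible for $\kappa$* if
$$\sum_{k\ge1}k^qP_u(k)\le0\quad\text{for all smooth $2\pi$-periodic $u$ with }\|u\|_\infty\le\tfrac12\ln\kappa .$$

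The exponent $2$ is admissible, because (3) equals $-\langle u'^2\rangle$ when $j=1$. This is the rectifier inequality of [9,10]. That it can fail for $q>2$ is related to the behavior of $f\mapsto|f|$ in fractional Sobolev norms [12].

A *waveform* is a function $u=\operatorname{arsinh}Z$, where $Z$ is a real trigonometric polynomial and $\|u\|_\infty<D/2$. Then $P_u(k)\ge0$ for $k>\deg Z$. A *plan* is a finite nonnegative combination $\sum_jc_jP_{u_j}$ of the powers of waveforms, viewed as a sequence indexed by $k\ge1$. It is an *integer plan* if the $c_j$ are integers. Let $\mathbf 1_k$ be the $k$th unit sequence.

**Lemma 2.** *For each $\kappa>1$ there is a largest admissible exponent $q^*=q^*(\kappa)$. For every $\eta>0$ there are integers $N\ge2$, $T\ge1$ and $2\le B\le N^{q^*+\eta}$, and an integer plan $P_0$, such that*
$$P_0\ge T(\mathbf 1_N-B\,\mathbf 1_1).$$

*Proof.* See Appendix A. ∎

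In words, $B$ units of power at frequency $1$ buy one unit at frequency $N$, with no deficit at any other frequency.

To estimate $q^*$, let $\Phi(d)=2\cosh d-2-d^2$. For $2<q<4$, put
$$\mathcal U(u)=\int_0^\infty\langle\Phi(\Delta_hu)\rangle\frac{dh}{h^{1+q}},\qquad 
\mathcal V(u)=\int_0^\infty\big\langle h^2u'^2-(\Delta_hu)^2\big\rangle\frac{dh}{h^{1+q}} .$$
By Parseval's identity, $\mathcal V(f)=c_q\sum_{k\ge1}k^q|\hat f(k)|^2$ with $0<c_q<\infty$. Applying this to $\cosh u$ and $\sinh u$ and subtracting, we obtain
$$\mathcal U(u)-\mathcal V(u)=c_q\sum_{k\ge1}k^qP_u(k). \tag{4}$$

**Lemma 3.** *If $2<q<4$ and $\|u\|_\infty\le D/2$, then*
$$\mathcal V(u)\ge\frac{2D^{2-q}}{q(q-1)(q-2)}\langle|u'|^q\rangle .$$

This is a Gagliardo–Nirenberg inequality, compare [13]. We prove it because we need the constant.

*Proof.* Let $\mathcal A$ average a function over $[\phi,\phi+h]$. It is a contraction on $L^2$, and $|\mathcal A^*\mathcal Au'|\le D/h$ pointwise. Hence
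$$\langle h^2u'^2-(\Delta_hu)^2\rangle=h^2\langle u'\,(I-\mathcal A^*\mathcal A)u'\rangle\ge h^2\langle((I-\mathcal A^*\mathcal A)u')^2\rangle\ge\langle(h|u'|-D)_+^2\rangle .$$
Integrate in $h$, using $\int_1^\infty(r-1)^2r^{-1-q}dr=2/(q(q-1)(q-2))$. ∎

**Lemma 4.** *The function $q^*$ is nonincreasing. It satisfies $q^*(\kappa)>2$ for all $\kappa>1$, and $q^*(\kappa)<4$ for $\kappa\ge10$. As $\kappa\to\infty$,*
$$q^*(\kappa)=2+(2+o(1))\frac{\ln^2\kappa}{\kappa}.$$

*Proof.* See Appendix B. ∎

### 3.2. An Adaptive Inexact Feasible IPM

> **Algorithm 1.** Choose $\theta\in(0,1/32]$ and $(x,y,s)\in\mathcal{PD}^0$ with $\|xs-\mu_0e\|\le\theta\mu_0$. Set $\mu\leftarrow\mu_0$. While $\mu>\epsilon$:
> 1. Set $\alpha\leftarrow\min\{1/2,\ 1-\epsilon/\mu\}$.
> 2. Solve the OSS with $r_c=(1-\alpha)\mu e-xs$ and residual $\|r\|\le\theta\mu/4$.
> 3. If $\|\Delta x\Delta s\|>\theta\mu/4$, halve $\alpha$ and return to Step 2.
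> 4. Add $(\Delta x,\Delta y,\Delta s)$ to $(x,y,s)$ and set $\mu\leftarrow(1-\alpha)\mu$.

The next statement is an inexact version of the curvature bounds in [7,8].

**Proposition 1.** *Algorithm 1 traces a $\theta$-trajectory with at most*
$$1+\frac4\theta\int_{\ln\epsilon}^{\ln\mu_0}\Big(\Big\|\frac{du}{dt}\Big\|_4+\frac{n^{1/4}}2\Big)dt$$
*segments, and it solves $\mathcal O(\log n)$ systems per segment.*

*Proof.* See Appendix C. ∎

#### 3.2.1. Bound for the Curvature Integral

**Proposition 2.** *Let the problem be $\kappa$-bounded on $[\epsilon,\mu_0]$. Suppose that one of the following holds:*

1. *$q\in(2,4)$ is admissible for some $\kappa'>\kappa$;*
2. *$q=4$ and $\kappa<e^{2\pi/3}$.*

*Then $\int_{\ln\epsilon}^{\ln\mu_0}\|du/dt\|_4\,dt=\mathcal O(n^{1/q})$, with a constant independent of $A$, $Q$, $b$ and $c$.*

*Proof.* We run back and forth along the path by setting
$$\ln\mu(\phi)=\ln\epsilon+\tfrac12\ln(\mu_0/\epsilon)(1-\cos\phi).$$
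Put $g=\frac12\ln\mu$, and let primes denote derivatives in $\phi$. Each $u_i$ is now smooth and periodic, and the derivatives of $g$ are $\mathcal O(1)$. By (1),
$$x'^Ts'/\mu=ng'^2-\|u'\|^2\ge0. \tag{5}$$
It suffices to prove $\sum_i\langle|u_i'|^q\rangle=\mathcal O(n)$. Indeed, the integral in the statement equals $\int_0^\pi\|u'\|_4\,d\phi$, and we can use $\|u'\|_4\le\|u'\|_q$ and Hölder's inequality.

*Case 1.* Let $I=[\phi,\phi+h]$. The Cauchy–Schwarz inequality for the semidefinite form in (1) gives
$$\Delta_hx^T\Delta_hs\le\Big(\int_I\mu\Big)\int_I\frac{x'^Ts'}{\mu}.$$
Divide by $\sqrt{\mu(\phi)\mu(\phi+h)}$, and let $\bar h$ be the quotient of $\int_I\mu$ by this number. We get
$$2n\cosh\Delta_hg-\sum_i2\cosh\Delta_hu_i\le\bar h\int_I\big(ng'^2-\|u'\|^2\big).$$
For $h\le1$ we have $\bar h=h+\mathcal O(h^3)$ and $h\int_Ig'^2-(2\cosh\Delta_hg-2)=\mathcal O(h^4)$. Together with (5), this yields
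$$h\int_I\|u'\|^2-\sum_i(2\cosh\Delta_hu_i-2)\le\mathcal O(n)\min\{h^4,h^2\}.$$
For $h\ge1$ the same inequality follows from (5) alone. Averaging over $\phi$ and integrating against $h^{-1-q}dh$ gives
$$\sum_i\big(\mathcal V(u_i)-\mathcal U(u_i)\big)\le\mathcal O(n). \tag{6}$$

Let $\lambda=\ln\kappa'/\ln\kappa>1$. The Taylor series of $\Phi$ shows that $\Phi(\lambda d)\ge\lambda^4\Phi(d)$. Admissibility, applied to $\lambda u_i$ through (4), gives
$$\lambda^4\mathcal U(u_i)\le\mathcal U(\lambda u_i)\le\mathcal V(\lambda u_i)=\lambda^2\mathcal V(u_i).$$
So (6) implies $(1-\lambda^{-2})\sum_i\mathcal V(u_i)=\mathcal O(n)$, and Lemma 3 finishes this case.

*Case 2.* We have
$$x_i''s_i''/\mu=(g''+g'^2+u_i'^2)^2-(u_i''+2g'u_i')^2 .$$
In the norm of $L^2([0,2\pi];\mathbb R^n)$, relations (1) and (5) therefore give $\|u''\|\le\|u'^2\|+\mathcal O(\sqrt n)$.

On a maximal interval where $u_i'\ne0$, regard $w=|u_i'|^{3/2}$ as a function of $u_i$. It vanishes at both ends of a range of length at most $D$. Moreover,
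$$\int u_i'^4\,d\phi=\int w^2\,du_i,\qquad\int u_i''^2\,d\phi=\frac49\int\Big(\frac{dw}{du_i}\Big)^2du_i .$$
Wirtinger's inequality gives $\|u'^2\|\le\frac{3D}{2\pi}\|u''\|$. Since $3D<2\pi$, we conclude that $\|u'^2\|^2=\mathcal O(n)$. ∎

### 3.3. Hard Linear Optimization Problems

We design curves first and then find an LO problem that has nearly these curves as its central path. For curves $\tilde x,\tilde s$ on $[1,\mu_0]$, define
$$\mathcal K(\mu,\mu')=(\tilde x(\mu)-\tilde x(1))^T(\tilde s(\mu')-\tilde s(1)).$$

**Lemma 5.** *Let $\tilde x,\tilde s:[1,\mu_0]\to[1/\omega,\omega]^n$ be continuous. Suppose that $\|\tilde x\tilde s-\mu e\|\le\varepsilon$ and $|\mathcal K|\le\varepsilon^2/\sqrt n$, where $\varepsilon>0$ is small enough in terms of $\omega$. Then there is an LO problem whose central path is within Euclidean distance $\mathcal O_\omega(\varepsilon)$ of $(\tilde x(\mu),\tilde s(\mu))$ for every $\mu\in[1,\mu_0]$. Its matrix $A$ has orthonormal rows.*

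*Proof.* Let $\mathcal X$ be the convex hull of the vectors $\pm(\tilde x(\mu)-\tilde x(1))$. By John's theorem [14], applied in the span of $\mathcal X$, some centered ellipsoid $\mathcal E$ satisfies $\mathcal E\subseteq\mathcal X\subseteq\sqrt n\,\mathcal E$. Let $W$ be spanned by the semiaxes of $\mathcal E$ of length at least $\varepsilon/\sqrt n$.

Every point of $\mathcal X$ is within $\varepsilon$ of $W$. Also, $\mathcal X$ contains the ball of radius $\varepsilon/\sqrt n$ in $W$. The bound on $\mathcal K$ then shows that $\tilde s(\mu')-\tilde s(1)$ is within $\varepsilon$ of $W^\perp$.

Let the rows of $A$ be an orthonormal basis of $W^\perp$, and put $b=A\tilde x(1)$ and $c=\tilde s(1)$. Project $\tilde x(\mu)$ onto $\tilde x(1)+W$ and $\tilde s(\mu)$ onto $\tilde s(1)+W^\perp$. The result is strictly feasible, and its complementarity error is $\mathcal O_\omega(\varepsilon)$. Lemma 1 completes the proof. ∎

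The next lemma will pay for the deficit at frequency $1$.

**Lemma 6.** *Let $G(\mu,\mu')$ be smooth near $(1,1)$ and vanish when $\mu=1$ or $\mu'=1$. For every $p\ge1$ there are finitely many numbers $c_j\ge0$ and functions $x_j$, smooth and positive near $1$ with $x_j(1)=1$, such that, with $s_j=\mu/x_j$,*
$$\sum_jc_j(x_j(\mu)-1)(s_j(\mu')-1)=G(\mu,\mu')+\mathcal O(\nu^{p})\qquad\text{for }\mu,\mu'\in[1,1+\nu],\ \nu\to0 .$$

*Proof.* See Appendix D. ∎

#### 3.3.1. A Cascade of Frequency Multipliers

**Proposition 3.** *Fix $\kappa>1$ and $\beta<1/q^*(\kappa)$. For every sufficiently large $n$, there is an $n$-variable LO problem, $\kappa$-bounded on an interval $[1,\mu_0]$, on which every $\frac12$-trajectory has at least $n^\beta$ segments.*

*Proof.* Fix a small $\eta\in(0,1/4)$ and take $N,T,B,P_0$ from Lemma 2. For a large integer $J$, put
$$H=JB^J,\qquad R=\lceil H^{1+\eta}\rceil,\qquad\mu_0=1+H^{-\eta}.$$
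Given $n$, choose the largest $J$ with $H^{1+2\eta}\le n$. Then $n=\mathcal O(H^{1+2\eta})$.

A *cell* consists of a waveform $u$, an integer frequency $f\ge1$ and an integer weight $w$. It contributes $w$ copies of each of the $2J^2$ coordinate pairs
$$\tilde x=\exp\big(\pm u(f\ln\mu+2\pi l/J^2)\big),\qquad\tilde s=\mu/\tilde x,\qquad 0\le l<J^2 .$$
Its power is $wP_u(k)$ at frequency $kf$, and zero at all other frequencies. Let $P$ denote the total power of the cells chosen so far.

All waveforms used below belong to $P_0$ or have the form $\operatorname{arsinh}(a\cos\phi)$ with small $a$. They are uniformly bounded and analytic in a fixed strip. Their harmonics beyond the $J^2$th thus have total size $\mathcal O(e^{-c'J^2})$ for some $c'>0$. The error of $J^2$-point equispaced quadrature in (2) has the same order. Both are smaller than every power of $1/H$.

*Step 1: multiply the frequency.* For $j=0,\dots,J-1$, take the waveforms of $P_0$ at frequency $N^j$, with their weights multiplied by $JB^{J-j}$. The inequalities of Lemma 2 telescope to
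$$P\ge JT\big(B\,\mathbf 1_{N^J}-B^{J+1}\mathbf 1_1\big).$$
Thus $P(k)\ge0$ for $k\ge2$. By (3), $P(1)=-\Pi$ with $\Pi\ge0$. The total weight, the number $\Pi$ and the surplus $\Theta=\sum_{k\ge2}P(k)$ are all $\mathcal O(H)$.

*Step 2: absorb the surplus.* In one round, consider each $k\ge2$ that is among the first $J^2$ multiples of the frequency of an existing cell. Add a cell of frequency $k$ and weight $R$, with waveform $\operatorname{arsinh}(a_k\cos\phi)$, where $Ra_k^2/4=P(k)$.

This cell cancels the old value of $P(k)$. It adds nonnegative power at higher multiples of $k$, of total at most
$$R\Big\langle\Big(\sqrt{1+a_k^2\cos^2\phi}-1\Big)^2\Big\rangle\le Ra_k^4/4=4P(k)^2/R .$$
Apart from the negligible tails, a round therefore replaces $4\Theta/R$ by at most its square. Initially this ratio is $\mathcal O(H^{-\eta})$, so all the $a_k$ are $o(1)$. After a number of rounds depending only on $\eta$, we have $\Theta=\mathcal O(H^{-6})$.

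There are now $J^{\mathcal O(1)}$ cells, and $P(1)$ is unchanged. By (2),
$$\tilde x(\mu)^T\tilde s(\mu')=2J^2\mu'\big(P(0)-2\Pi\cos\ln(\mu/\mu')\big)+\mathcal O(H^{-5}).$$
The term with $P(0)$ does not depend on $\mu$, so it drops out of $\mathcal K$. Hence $\mathcal K=-4J^2\Pi\,G+\mathcal O(H^{-5})$, where
$$G(\mu,\mu')=\mu'\cos\ln(\mu/\mu')-\mu'\cos\ln\mu'-\cos\ln\mu+1 .$$

*Step 3: cancel the deficit.* Apply Lemma 6 to $G$ with $p=\lceil6/\eta\rceil$. Write $4J^2\Pi c_j=m_j+\gamma_j$, with $m_j$ an integer and $0\le\gamma_j<1$. For each $j$, add $m_j$ copies of the pair $(x_j,s_j)$ and one copy of $(1+\gamma_j(x_j-1),\,s_j)$.

Now $\mathcal K=\mathcal O(H^{-4})$. Only the $\mathcal O(1)$ pairs of the last kind violate complementarity, each by $\mathcal O(H^{-\eta})$. We have used $RJ^{\mathcal O(1)}\le H^{1+2\eta}$ coordinates. We fill up to $n$ with pairs $(1,\mu)$, which do not affect $\mathcal K$.

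*Step 4: realize the curves and count.* Lemma 5 applies with $\varepsilon=\mathcal O(H^{-\eta})$. It gives an LO problem whose central path agrees with $(\tilde x,\tilde s)$ up to $o(1)$ in every coordinate. The finitely many waveforms of $P_0$ satisfy $\|u\|_\infty<D/2$ strictly, and the other coordinates are $1+o(1)$. So the problem is $\kappa$-bounded on $[1,\mu_0]$ for large $n$.

Choose a cell of Step 1 with frequency $N^{J-1}$ and a nonconstant waveform $u$. It contains at least $J$ copies of the coordinate $\exp u(N^{J-1}\ln\mu)$. Let $\bar x$ be the average of these primal coordinates. By Lemma 1, along any $\frac12$-trajectory,
$$\bar x=\exp u(N^{J-1}\ln\mu)+o(1)\qquad\text{whenever }\mu\in[1,\mu_0].$$
Thus $\bar x$ rises from below one fixed level to above another $\Omega(N^{J-1}H^{-\eta})$ times, and it falls in between. It is affine on each segment, so the number of segments is at least of this order.

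Finally, $N^J\ge(H/J)^{1/(q^*+\eta)}$ and $n=\mathcal O(H^{1+2\eta})$. The count therefore exceeds $n^\beta$ when $\eta$ is small enough and $n$ is large. ∎

#### 3.3.2. The Worst-Case Exponent

**Theorem 1.** *Fix $\theta\in(0,1/2]$ and $\kappa>1$, and let $n\to\infty$.*

1. *We have $\mathcal L_\theta(n,\kappa)\ge n^{1/q^*(\kappa)-o(1)}$ and $\mathcal L_\theta(n,\kappa)=\Omega(n^{1/4})$. Both bounds hold already for LO problems.*
2. *If $\kappa<e^{2\pi/3}\approx8.12$, then $\mathcal L_\theta(n,\kappa)=\Theta(n^{1/4})$.*
3. *If $\kappa\ge10$, then $\mathcal L_\theta(n,\kappa)=\mathcal O(n^{1/q^*(\kappa')})$ for every $\kappa'>\kappa$. For all but countably many $\kappa\ge10$,*
$$\mathcal L_\theta(n,\kappa)=n^{1/q^*(\kappa)+o(1)},\qquad\tfrac14<1/q^*(\kappa)<\tfrac12 .$$
4. *The lower and upper limits of $\ln\mathcal L_\theta(n,\kappa)/\ln n$ as $n\to\infty$ are both*
$$\frac12-(1+o(1))\frac{\ln^2\kappa}{2\kappa}\qquad\text{as }\kappa\to\infty .$$

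*Proof.* The first bound in part 1 is Proposition 3. For the second, consider
$$\min\ x_1+x_2+x_3\quad\text{s.t.}\quad x_1+x_3=x_2+x_3=2,\ x\ge0 .$$
At $\mu=1$, its central point is $x=s=e$. Nearby,
$$(x_1,s_1)=\Big(1+z,\frac{1-z}{1-3z}\Big),\qquad\mu=\frac{1-z^2}{1-3z},$$
which is an arc of nonzero curvature. Take $\lfloor n/3\rfloor$ independent copies, and fix any remaining variables at $1$. The problem is $\kappa$-bounded on a short fixed interval $[1,\mu_0]$.

By Lemma 1, the average of $(x_1,s_1)$ over the copies stays within $\mathcal O(n^{-1/2})$ of the arc while $\mu\in[1,\mu_0]$. A segment that stays so close to a curved arc has length $\mathcal O(n^{-1/4})$. This proves part 1.

The upper bounds in parts 2 and 3 follow from Propositions 1 and 2 and Lemma 4, with radius $\min\{\theta,1/32\}$. The monotone function $q^*$ is continuous outside a countable set, and at a point of continuity we let $\kappa'\downarrow\kappa$. Part 4 follows from parts 1 and 3, with $\kappa'=\kappa+1$, and Lemma 4. ∎

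## 4. Application in Inexact Feasible Quantum IPMs

The framework of [2] asks the quantum subroutine for an OSS solution with residual $\|r\|\le\delta\|r_c\|$, where $\delta\in(0,1)$ is fixed. We treat this subroutine as a black box and assume that residuals are computed exactly.

**Corollary 1.** *Fix $\kappa'>\kappa\ge10$.*

1. *On every problem that is $\kappa$-bounded on $[\epsilon,\mu_0]$, Algorithm 1 reaches a feasible point with $x^Ts\le(n+\theta\sqrt n)\epsilon$ after $\mathcal O(n^{1/q^*(\kappa')}\log^2n)$ calls to the subroutine.*
2. *Consider any feasible Newton method with arbitrary nonnegative targets and step lengths in $(0,1]$. Suppose that it keeps its iterates in $\mathcal N_2(\theta)$, with $\theta\le1/2$, for all permitted answers of the subroutine. Started at $x^Ts=n\mu_0$, it needs $n^{1/q^*(\kappa)-o(1)}$ iterations to reach $x^Ts\le n\epsilon$ in the worst case over $\kappa$-bounded problems. This holds even when $Q=0$, $\kappa_{VAQ}=1$ for orthonormal bases, and the OSS has condition number at most $\sqrt2\kappa$ along the traversed path.*

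*Proof.* In Algorithm 1 we have $\|r_c\|=\mathcal O(\sqrt n)\mu$. Hence $\mathcal O(\log n)$ rounds of iterative refinement give the accuracy required in Step 2. Propositions 1 and 2 then give part 1.

For part 2, an exact solution is always a permitted answer. Apply Remarks 1 and 2 to the problems of Proposition 3. ∎

So the factor $\sqrt n$ in [2] can be lowered by a power of $n$ for every fixed $\kappa$. For large $\kappa$, no step rule of this kind lowers its exponent by more than $(1+o(1))\ln^2\kappa/(2\kappa)$.

## 5. Discussion

We have shown that the quantity $\bar\omega^2/\epsilon$, which measures the cost of one quantum Newton step in [2], also governs the worst-case number of steps in an $\ell_2$-neighborhood. The exponent is $1/4$ for $\kappa<e^{2\pi/3}$, exceeds $1/4$ from $\kappa=10$ on, and tends to $1/2$. The quadratic term does not change the exponents that we determine.

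The lower bounds concern trajectories in an $\ell_2$-neighborhood. They say nothing about wide neighborhoods or general quantum query complexity. The hard problems have real data and orthonormal bases, and we do not bound their encoding length or their conditioning in the form $A=[I\ \ A_N]$ used in [2]. Their fixed building block comes from a duality argument and is not explicit.

We have not determined the exponent for $e^{2\pi/3}\le\kappa<10$, or at possible discontinuities of $q^*$. It also remains open how fast $\kappa$ must grow with $n$ before $\Omega(\sqrt n)$ segments are needed.

## Appendix A. Duality for Plans

We prove Lemma 2. For a finitely supported real sequence $d$, define its cost
$$F(d)=\inf\{v\in\mathbb R:\ P+v\mathbf 1_1\ge d\text{ for some plan }P\},\qquad F_m=F(\mathbf 1_m).$$
The function $F$ is subadditive and positively homogeneous. Since the exponent $2$ is admissible, $F(d)\ge\sum_kk^2d(k)$. In particular, $F_1=1$ and $F_m\ge m^2$.

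**Adding frequencies.** Let $Z=a(\cos k\phi+\cos l\phi)$, where $1/a\ge4$ is a fixed integer large enough that $u=\operatorname{arsinh}Z$ is a waveform. We have
$$\big|\sqrt{1+Z^2}-1-Z^2/2\big|\le2a^4,\qquad\widehat{Z^2}(k+l)\ge a^2/2 .$$
So $P_u(k+l)\ge a^4/64$, and
$$64a^{-4}P_u\ge\mathbf 1_{k+l}-64a^{-2}(\mathbf 1_k+\mathbf 1_l). \tag{7}$$
Induction with $l=1$ gives, for every $m$, an integer plan that supplies $\mathbf 1_m$ at finite cost. Thus $F$ is finite. Also, $F_{k+l}\le C_0(F_k+F_l)$ with $C_0=64a^{-2}$.

**Growth of the cost.** Replacing each waveform $u(\phi)$ of a plan by $u(k\phi)$ multiplies all frequencies by $k$. It follows that $F_{kl}\le F_kF_l$. Put
$$q_0=\inf_{m\ge2}\frac{\ln F_m}{\ln m}\ge2 .$$
Fix $m_0\ge2$. Each integer $m$ is a sum of $\mathcal O(\log m)$ powers of $m_0$, none exceeding $m$. Adding them in a balanced binary tree gives
$$F_m\le(\log m)^{\mathcal O(1)}\,m^{\ln F_{m_0}/\ln m_0}$$
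for large $m$. Therefore
$$m^{q_0}\le F_m\le m^{q_0+o(1)}. \tag{8}$$
If $q$ is admissible, then $F_m\ge m^q$, and so $q\le q_0$.

**The exponent $q_0$ is admissible.** Suppose that some smooth $u$ with $\|u\|_\infty\le D/2$ has $\sum_kk^{q_0}P_u(k)>0$. Shrink $u$ slightly and replace $\sinh u$ by a Fourier partial sum. These approximations converge in every $C^r$, so we may assume that $u=\operatorname{arsinh}Z$ is a waveform. Choose $K\ge\max\{2,\deg Z\}$ such that
$$\gamma=\sum_{k\le K}k^{q_0}P_u(k)>0 .$$

Let $N=(K!)^j$. By the Hahn–Banach theorem, there is a linear functional $\pi\le F$ with $\pi(\mathbf 1_N)=F_N$. Put $\pi_m=\pi(\mathbf 1_m)$. Since $F(-\mathbf 1_m)\le0$, we have $0\le\pi_m\le F_m$.

The power of $u(m\phi)$ dominates $\sum_{k\le K}P_u(k)\mathbf 1_{km}$, so this sequence has cost at most zero. Hence
$$\sum_{k\le K}\pi_{km}P_u(k)\le0\qquad\text{for all }m\ge1. \tag{9}$$

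Let $\mathcal S$ be the set of positive integers with no prime factor above $K$. For $m\in\mathcal S$, let $\ell(m)$ be the $\ell_1$-distance between the vectors of prime exponents of $m$ and $N$. Put $\chi(m)=m^{-q_0}e^{-\tau\ell(m)}$, with a small $\tau>0$ independent of $j$.

Multiply (9) by $\chi(m)$ and sum over $\mathcal S$. The series converges absolutely by (8), and regrouping gives
$$\sum_{m\in\mathcal S}\pi_m\sum_{k\le K,\ k\mid m}\chi(m/k)P_u(k)\le0. \tag{10}$$
Here $\chi(m/k)$ lies within a factor $e^{\tau K}$ of $k^{q_0}\chi(m)$. We split the outer sum in two.

- If $K!$ divides $m$, the inner sum is at least $\gamma\chi(m)/2$, provided that $\tau$ is small. These terms are nonnegative, and by (8) the term $m=N$ is at least $\gamma/2$.
- If $K!$ does not divide $m$, then $\ell(m)\ge j$. Hence $m\le NK^{\ell(m)}\le(K\cdot K!)^{\ell(m)}$. By (8), the term is $\mathcal O(e^{-\tau\ell(m)/2})$, uniformly in $j$. The number of $m$ with a given $\ell(m)$ grows only polynomially, so these terms have sum $o(1)$ as $j\to\infty$.

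For large $j$, this contradicts (10). Thus $q_0$ is the largest admissible exponent.

**Integer weights.** By (8), choose $N$ and a plan $\sum_jc_jP_{u_j}\ge\mathbf 1_N-v\mathbf 1_1$ with $v+2\le N^{q^*+\eta}$. Replace each $c_j$ by $\lceil Tc_j\rceil$. Rounding creates deficits only at finitely many frequencies, and these deficits are bounded independently of $T$.

Repair them with the integer plans obtained from (7). The resulting integer plan dominates $T\mathbf 1_N-(Tv+\mathcal O(1))\mathbf 1_1$. Take $B=\lfloor v\rfloor+2$ and $T$ large. ∎

## Appendix B. Estimates of the Critical Exponent

We prove Lemma 4. Monotonicity follows from Definition 3.

**A sinusoid.** Let $u=\operatorname{arsinh}(a\cos\phi)$. Then $P_u(1)=-a^2/4$ and $P_u(k)\ge0$ for $k\ge2$. With $r=a^2/(2+a^2)$,
$$\cosh u=\sqrt{1+a^2/2}\,\sqrt{1+r\cos2\phi}.$$
Only the odd terms of the binomial series contribute at frequency $2$, and they are positive. Keeping the first one gives $P_u(2)\ge a^4/(64+32a^2)$. Consequently,
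$$\sum_kk^qP_u(k)>0\qquad\text{whenever }2^q>8+16/a^2. \tag{11}$$
We may take $a^2=\sinh^2(D/2)=(\kappa+\kappa^{-1}-2)/4$. This exceeds $2$ for $\kappa\ge10$, so $q^*<4$ there. For large $\kappa$, we get $q^*<7/2$.

**Lower bound for $q^*$.** Let $2<q\le3$ and $\|u\|_\infty\le D/2$. We estimate
$$\mathfrak m(d)=\int_0^\infty\big\langle\mathbb 1[|\Delta_hu|\ge d]\big\rangle\frac{dh}{h^{1+q}},$$
a functional of the type studied by Nguyen [15].

Give the intervals $[\phi,\phi+h]$ the measure $h^{-1-q}\,d\phi\,dh$. Those that contain a fixed interval $I$ have measure $|I|^{1-q}/(q(q-1))$. If $u$ changes by $b$ across $I$, Hölder's inequality gives $|I|^{1-q}\le b^{-q}\int_I|u'|^q$.

A *crossing* of an open band of values is a maximal interval on which $u$ stays in the band, entering at one edge and leaving at the other. Crossings of a band, or of disjoint bands, are disjoint.

An interval with $|\Delta_hu|\ge d$ contains a crossing of one of the bands $(jd/2,(j+1)d/2)$, $j\in\mathbb Z$. If $d\ge D-r$ with $0<r<D/2$, it contains a crossing of $(-D/2+r,D/2-r)$. Summing over the crossings in one period gives
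$$\mathfrak m(d)\le\frac{\langle|u'|^q\rangle}{q(q-1)}\cdot\begin{cases}(2/d)^q&\text{for all }d>0,\\ (D-2r)^{-q}&\text{for }d\ge D-r.\end{cases}$$
Since $\mathcal U(u)=\int_0^D\Phi'(d)\,\mathfrak m(d)\,\mathrm dd$, we obtain
$$\mathcal U(u)\le\frac{\Psi\,\langle|u'|^q\rangle}{q(q-1)},\qquad\Psi=2^q\int_0^{D-r}\frac{\Phi'(z)}{z^{q}}\,dz+\frac{\Phi(D)}{(D-2r)^{q}} .$$
By (4) and Lemma 3, $q$ is admissible if $(q-2)\Psi\le2D^{2-q}$.

For fixed $D$ and $r$, the number $\Psi$ stays bounded as $q\downarrow2$. Hence $q^*>2$. For $D\to\infty$ and $r=\sqrt D$, we have $\Psi=(1+o(1))e^DD^{-q}$, uniformly in $q\in(2,3]$. Hence $q^*-2\ge(2-o(1))D^2e^{-D}$.

**Upper bound for $q^*$.** Dilation multiplies $\mathcal U$ and $\mathcal V$ by the same factor, so any period may be used. Fix $\eta\in(0,1)$. Let $Y$ be smooth and periodic, equal to $1/2$ and $-1/2$ on alternating plateaus of length $L$. Join the plateaus by monotone ramps of length $1$, on each of which $\int Y'^2\le1+\eta$.

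Counting pairs of points on adjacent plateaus gives
$$(L+1)\,\mathcal U(DY)\ge\Phi(D)\,E(q),\qquad E(q)=\int_0^L\!\!\int_0^L\frac{da\,db}{(1+a+b)^{1+q}} .$$
Splitting the integral for $\mathcal V$ at $h=1$ gives, for $2<q\le7/2$,
$$(L+1)\,\mathcal V(DY)\le D^2\Big(\frac{1+\eta}{q-2}+C_Y\Big).$$
Now $E(2)\to1/2$ as $L\to\infty$. Fix $L$ and then $q_1\in(2,3)$ so that $E(q)\ge(1-\eta)/2$ and $C_Y(q-2)\le\eta$ for $2<q\le q_1$.

For such $q$, we have $\mathcal U(DY)>\mathcal V(DY)$ as soon as
$$q-2>\frac{2(1+2\eta)D^2}{(1-\eta)\Phi(D)} .$$
For $q_1\le q\le7/2$, the same inequality holds for all large $D$, since $\Phi(D)/D^2\to\infty$. None of these exponents is admissible, and $q^*<7/2$. As $\eta$ is arbitrary, $q^*-2\le(2+o(1))D^2e^{-D}$. ∎

## Appendix C. Analysis of Algorithm 1

We prove Proposition 1. At the fraction $\lambda$ of an accepted step, the complementarity product minus $(1-\lambda\alpha)\mu e$ equals
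$$(1-\lambda)(xs-\mu e)+\lambda r+\lambda^2\Delta x\Delta s .$$
Its norm is at most $(1-\lambda/2)\theta\mu\le(1-\lambda\alpha)\theta\mu$. By continuity the variables stay positive, so the steps form a $\theta$-trajectory.

Let dots denote derivatives in $t$. Put $a_\pm=\frac12e\pm\dot u$ and $\Lambda=\|\dot u\|_4+\frac12n^{1/4}$, so that $\|a_\pm\|_4\le\Lambda$.

We claim that every trial with $\alpha\le\theta/\Lambda(\ln\mu)$ is accepted. Write
$$\Delta x=d_x-\alpha x(\mu)a_+,\qquad\Delta s=d_s-\alpha s(\mu)a_- .$$
The subtracted terms are tangent to the central path, so $d_x^Td_s\ge0$ by (1). In the notation of Lemma 1,
$$sd_x+xd_s=\mu e-xs+r+\alpha\mu\big((\zeta-e)a_++(\xi-e)a_-\big).$$
The right side has norm at most $(1.25\theta+3\theta^2)\mu$. Let $\varrho=\sqrt{s/x}$. Dividing by $\sqrt{xs}$ and using $d_x^Td_s\ge0$ gives
$$\|\varrho d_x\|,\ \|d_s/\varrho\|\le1.5\theta\sqrt\mu .$$
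By Lemma 1, the entries of $\varrho x(\mu)$ and $s(\mu)/\varrho$ are at most $1.1\sqrt\mu$. Therefore
$$\|\Delta x\Delta s\|\le\|\varrho\Delta x\|_4\,\|\Delta s/\varrho\|_4\le(2.6\theta)^2\mu\le\theta\mu/4,$$
which proves the claim. Also, (1) gives $\|\dot u\|\le\sqrt n/2$, so $\Lambda\le\sqrt n$ and there are $\mathcal O(\log n)$ trials per step.

Next, $\ddot x/x=\ddot u+a_+^2$ and $\ddot s/s=-\ddot u+a_-^2$ have nonnegative inner product. Thus
$$\|\ddot u+a_+^2\|\le\|a_+^2+a_-^2\|\le2\Lambda^2,\qquad\text{and so}\qquad\|\ddot u\|\le3\Lambda^2 .$$
It follows that $1/\Lambda$ is $3$-Lipschitz in $t$.

Every step except the last decreases $t$ by at least $\theta/(2\Lambda_0)$, where $\Lambda_0$ is the value of $\Lambda$ at its start. Over that distance $\Lambda\ge\Lambda_0/2$. Each such step therefore covers at least $\theta/4$ of $\int\Lambda\,dt$. ∎

## Appendix D. Matching Taylor Coefficients

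We prove Lemma 6. Consider the convex cone generated by the matrices
$$\big(x^{(k)}(1)\,s^{(l)}(1)\big)_{1\le k,l\le p},$$
where $x$ is smooth and positive near $1$, $x(1)=1$ and $s=\mu/x$. By Taylor's theorem, it suffices to show that this cone is all of $\mathbb R^{p\times p}$.

If it is not, some nonzero matrix $(b_{kl})$ satisfies
$$\sum_{k,l}b_{kl}\,x^{(k)}(1)s^{(l)}(1)\ge0\qquad\text{for all such }x .$$
Let $d$ be the largest value of $k+l$ with $b_{kl}\ne0$. If $d=2$, the left side is $b_{11}x'(1)(1-x'(1))$, which takes both signs. So $d\ge3$.

For a smooth positive function $f$, substitute $x(\mu)=f(\phi+\lambda(\mu-1))/f(\phi)$ and let $\lambda\to\pm\infty$. The leading term in $\lambda$ shows that
$$\mathcal B[f]=\sum_{k+l=d}b_{kl}\,f^{(k)}(1/f)^{(l)}$$
is identically zero if $d$ is odd, and nonnegative if $d$ is even.

Suppose that $d$ is even, so $d\ge4$, and let $f=e^u$ be periodic. Integration by parts and (3) give
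$$\langle\mathcal B[f]\rangle=\beta_0\sum_kk^dP_u(k),$$
where $\beta_0$ does not depend on $u$. For $u=\operatorname{arsinh}(a\cos\phi)$, the sum is $-a^2/4+\mathcal O(a^4)<0$ when $a$ is small. By (11), it is positive when $a^2>2$. Hence $\beta_0=0$, and the nonnegative function $\mathcal B[f]$ vanishes identically. Periodic functions realize all finite Taylor expansions, so $\mathcal B[f]=0$ for every positive $f$ in this case too.

Finally, take $f(\phi)=\phi^j$ at $\phi=1$, for $j=1,\dots,d-1$ in turn. We have $f^{(k)}=0$ for $k>j$, while $f^{(j)}(1/f)^{(d-j)}\ne0$. This forces every $b_{kl}$ with $k+l=d$ to vanish, a contradiction. ∎
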